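# One Average Suffices: Simple Finite Sample Bounds for Copula Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choosing a copula family by its multinomial signature is a simple procedure, and its guarantees deserve an equally simple proof. Tenzer and Elidan [2014] state two such guarantees: one for the Kullback-Leibler divergence, derived from Sanov's theorem, and one for the $L_1$ distance, derived from Hoeffding's inequality. We prove both, with the original constants, by averaging the empirical signatures that lead to a mistake. The building block is an inequality of Csiszár, which we obtain from a single use of Jensen's inequality. No projection is computed, no parameter is tuned, and no tail bound is quoted. In the $L_1$ case the argument also closes a gap in the published proof, and shows that the factors counting families and cells can be dropped from the sample size.

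## 1 INTRODUCTION

Learning a mixed copula network involves choosing a dependence pattern for many pairs of variables. The HELM method [Tenzer and Elidan, 2014] makes each choice by counting samples on a grid and returning the family whose cell probabilities best match the counts. Its main theoretical result, given in Theorems 5.3 and 5.5 of that paper for two distance measures, is that $O(\log(1/\alpha))$ samples bring the probability of a wrong choice below $\alpha$.

The usual way to prove such a result is to locate the *most likely* mistake, which is a constrained optimization problem. We use the *average* mistake, which requires no optimization. Errors are covered by linear inequalities in the empirical signature, and linear inequalities survive averaging. The average signature on each such event is therefore far from the truth, and by Jensen's inequality the event must be rare.

The complete proof consists of Eq. (3), Lemma 4.1, and Sections 5.1 and 5.2.

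## 2 BACKGROUND

We first fix notation, state the two guarantees, and recall an elementary inequality. Throughout, $\log$ is in base 2 and $D(r\|p)=\sum_k r[k]\log(r[k]/p[k])$. Terms with $r[k]=0$ are omitted, and $D(r\|p)=\infty$ if $r[k]>0=p[k]$ for some $k$.

**Selection by Signature**

As in the original analysis, Spearman's $\rho_s$ is fixed, leaving $L\ge2$ candidate copulas. The unit square is divided into $N=K^2$ cells, with $K\ge2$. The *signature* $\pi_i$ of candidate $i$ is its vector of cell probabilities. We draw $M\ge1$ independent samples from one candidate, record their cell frequencies $\hat\pi$, and select an index $j$ minimizing $d(\hat\pi,\pi_j)$. When candidate $i$ generates the data, let

$$\mathbf{err}_i=P\big(\exists j\ne i:\ d(\hat\pi,\pi_j)\le d(\hat\pi,\pi_i)\big).$$

Ties count as errors, so our bounds cover every tie-breaking rule.

**The Guarantees**

The separation constants are

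$$\delta_{KL}=\min_{i\ne j}\ \inf\big\{D(r\|\pi_i):\ D(r\|\pi_j)\le D(r\|\pi_i)\big\},\qquad \delta_{1}=\min_{i\ne j}\ \min_k\big|\pi_i[k]-\pi_j[k]\big|,$$

where $r$ ranges over distributions on the cells. Thus $\delta_{KL}$ is the divergence of the nearest multinomial in a rejection region. Section 5.3 checks it against the explicit formula of the original paper.

Let $0<\alpha<1$. We assume that the relevant constant is positive, since otherwise nothing is claimed. Theorems 5.3 and 5.5 of Tenzer and Elidan [2014] assert, respectively, that the error is at most $\alpha$ when

$$d(r,p)=D(r\|p)\quad\text{and}\quad M\ge\frac1{\delta_{KL}}\log\frac{L(L-1)}{\alpha},\tag{1}$$

and when

$$d(r,p)=\|r-p\|_1\quad\text{and}\quad M\ge\frac1{\delta_1^2}\log\frac{L(L-1)K^2}{\alpha}.\tag{2}$$

**Pinsker's Inequality**

For the $L_1$ case only, we need the weak form

$$D(r\|p)\ge\tfrac12\|r-p\|_1^2.\tag{3}$$

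We include the standard proof. Assume $D(r\|p)<\infty$ and sum only over cells with $p[k]>0$. Put $v=r-p$, $p_t=p+tv$ and $f(t)=\sum_k p_t[k]\ln(p_t[k]/p[k])$. Then $f$ is continuous on $[0,1]$ and $f(0)=f'(0)=0$. For $0\le t<1$, the Cauchy-Schwarz inequality gives $f''(t)=\sum_k v[k]^2/p_t[k]\ge\|v\|_1^2$. Hence $D(r\|p)=f(1)/\ln2\ge\frac12\|v\|_1^2$.

## 3 RELATED WORKS

Earlier arguments fall into three groups. The first is based on exponential tilting. Tenzer and Elidan [2014] follow the textbook route through Sanov's theorem and the projection onto the rejection region [Cover and Thomas, 1991]. The textbook bound carries a polynomial factor in $M$, so Eq. (1) in fact needs the sharper version for convex sets. A shorter route is that of Chernoff [1952], recently stated for several hypotheses by Balsubramani [2026a, Lemma E.1]. One bounds the error by a power of the likelihood ratio, shows that a balancing power exists, and identifies the resulting exponent with the separation constant. Empty cells need separate treatment, since a balancing power may then fail to exist. Our proof has none of these steps.

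The second group, which is the closest to this work, conditions on the rare event. This idea and the inequality in Lemma 4.1 are due to Csiszár [1984]; see Balsubramani [2020, Theorem 3] and Balsubramani [2026b] for recent accounts. There, the log-probability of the event is written as a divergence on the product space. It is then decomposed using the marginal of the conditioned sample, a nonnegative remainder is dropped, and exchangeability identifies the marginal with the average signature. We start from the average, which reduces these steps to one application of Jensen's inequality. This streamlines Csiszár's argument, and we do not claim the inequality or its underlying principle as new.

The third group controls $L_1$ deviations. Lemma 5.3 is a weak form of the Bretagnolle-Huber-Carol inequality [van der Vaart and Wellner, 1996; see also Weissman et al., 2003]. We borrow its union over sign patterns, but do not need its binomial tail bound. Combining conditioning with Pinsker's inequality goes back to Marton [1986]. We are not aware of an earlier correction of the proof of the $L_1$ guarantee.

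## 4 THE AVERAGE SIGNATURE

Let the cells $x=(x_1,\dots,x_M)$ of the samples be drawn independently from $p$. We discard sequences of probability zero, so an event is a finite set of sequences, each of positive probability. Empty events satisfy all the probability bounds of Section 5 trivially, and we ignore them.

**Lemma 4.1.** *Let $E$ be a nonempty event, and let $r=\mathbb E[\hat\pi\mid E]$ be its average signature. Then*

$$P(E)\le2^{-M D(r\|p)}.$$

**Proof:** The support of $r$ consists of the cells visited by sequences in $E$, and $p$ is positive on these cells. So the ratio $W=\prod_m r[x_m]/p[x_m]$ is positive and finite on $E$. Its logarithm $M\sum_k\hat\pi[k]\log(r[k]/p[k])$ is linear in $\hat\pi$, and hence has conditional mean $MD(r\|p)$. By Jensen's inequality,

$$1\ \ge\ \sum_{x\in E}\prod_m r[x_m]\ =\ P(E)\,\mathbb E[W\mid E]\ \ge\ P(E)\,2^{MD(r\|p)}.\qquad∎$$

## 5 FINITE SAMPLE BOUNDS

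We now apply this building block to both selection rules. Fix the generating candidate $i$ and write $p=\pi_i$.

### 5.1 KULLBACK-LEIBLER DIVERGENCE

We begin with a single competitor $q=\pi_j$, $j\ne i$.

**Lemma 5.1.** $P\big(D(\hat\pi\|q)\le D(\hat\pi\|p)\big)\le2^{-M\delta_{KL}}$.

**Proof:** After cancelling $\sum_k\hat\pi[k]\log\hat\pi[k]$, the event reads

$$\sum_k\hat\pi[k]\log q[k]\ \ge\ \sum_k\hat\pi[k]\log p[k].$$

The right side is finite, so on this event both sides are. The inequality is linear in $\hat\pi$ and therefore holds for the average signature $r$ of the event. That is, $D(r\|q)\le D(r\|p)$. By definition $D(r\|p)\ge\delta_{KL}$, and Lemma 4.1 applies. ∎

Adding over the $L-1$ competitors proves the first guarantee, with a factor of $L$ to spare.

**Theorem 5.2.** *For selection by KL divergence, $\mathbf{err}_i\le(L-1)2^{-M\delta_{KL}}$ for every $i$. In particular, Eq. (1) implies $\mathbf{err}_i\le\alpha/L$.*

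### 5.2 $L_1$ DISTANCE

Here the linear inequalities come from the identity $\|v\|_1=\max_{s\in\{\pm1\}^N}s\cdot v$.

**Lemma 5.3.** *For $\varepsilon>0$, $P(\|\hat\pi-p\|_1\ge\varepsilon)\le2^{N-M\varepsilon^2/2}$.*

**Proof:** The event is the union of the $2^N$ events $E_s=\{s\cdot(\hat\pi-p)\ge\varepsilon\}$. The average signature $r$ of $E_s$ satisfies $\|r-p\|_1\ge s\cdot(r-p)\ge\varepsilon$. By Eq. (3) and Lemma 4.1, $P(E_s)\le2^{-M\varepsilon^2/2}$. ∎

**Theorem 5.4.** *For selection by $L_1$ distance, $M\ge\delta_1^{-2}\log(4/\alpha)$ implies $\mathbf{err}_i\le\alpha$ for every $i$. In particular, Eq. (2) implies $\mathbf{err}_i\le\alpha/L$.*

**Proof:** If a competitor $q$ is at least as close to $\hat\pi$ as $p$ is, the triangle inequality gives

$$N\delta_1\le\|p-q\|_1\le2\|\hat\pi-p\|_1.$$

Applying Lemma 5.3 with $\varepsilon=N\delta_1/2$, and then using $N\ge4$, we get

$$\mathbf{err}_i\ \le\ 2^{N-M\delta_1^2N^2/8}\ \le\ 2^{N-N^2/4}\,\alpha^{N^2/8}\ \le\ \alpha.$$

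For the last claim, replace $\alpha$ by $\alpha/L$ and note that $L(L-1)K^2\ge4L$. ∎

### 5.3 RELATION TO THE ORIGINAL ARGUMENTS

Both guarantees are now proved. The following two remarks are only for comparison with the original text.

**The KL Constant**

Tenzer and Elidan also describe the nearest multinomial in the rejection region explicitly, as $\pi^*[k]=p[k]^\lambda q[k]^{1-\lambda}/Z$. Here $Z$ normalizes, and $\lambda$ is chosen so that $D(\pi^*\|p)=D(\pi^*\|q)=:\gamma$. (Their definition of the constant prints the random $\hat\pi$ where this multinomial is meant.)

For distinct positive signatures, where this formula applies, $\gamma$ is exactly the infimum in Section 2. Indeed, every distribution $r$ satisfies

$$\lambda D(r\|p)+(1-\lambda)D(r\|q)=D(r\|\pi^*)-\log Z.$$

Taking $r=\pi^*$ gives $-\log Z=\gamma\ge0$, and taking $r=p$ then gives $\lambda\le1$. So whenever $D(r\|q)\le D(r\|p)$, the left side is at most $D(r\|p)$ and the right side is at least $\gamma$. The value $\gamma$ is attained at $\pi^*$.

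**The Gap in the $L_1$ Proof**

The proof of their Lemma 5.4 takes $|\hat\pi[k]-q[k]|\le|\hat\pi[k]-p[k]|$ to imply $|\hat\pi[k]-p[k]|\ge|p[k]-q[k]|$. The midpoint shows that only half this deviation follows. Hoeffding's inequality then yields the rate $e^{-M\delta_1^2/2}$, which is weaker than the rate $2^{-M\delta_1^2}$ claimed in Eq. (2).

That argument would apply equally to two cells, where the claim is false. Take $p=(0.5,0.5)$ and $q=(0.7,0.3)$, for which the claimed error is at most $4\cdot2^{-0.04M}$. The signature $r=(0.61,0.39)$ is strictly closer to $q$, and $D(r\|p)<0.036$. When $100$ divides $M$, this signature is the most likely of the $M+1$ possible ones under sampling from $r$. Under $p$ its probability is therefore at least $2^{-0.036M}/(M+1)$, which exceeds the claimed error for large $M$. The guarantee holds on a grid because the gaps of $N\ge4$ cells add up, as in the proof of Theorem 5.4.

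## 6 SUMMARY

We gave a self-contained proof of both finite sample guarantees of HELM. In each case we cover the errors by linear inequalities, average the signatures satisfying each one, and apply Jensen's inequality. For the KL divergence this recovers the original exponent without solving the optimization problem that defines it, and allows empty cells. For the $L_1$ distance it repairs the published argument and replaces the factor $L(L-1)K^2$ by $4$.

## References

A. Balsubramani. Sharp finite-sample concentration of independent variables. arXiv:2008.13293, 2020.

A. Balsubramani. Information from coincidences. arXiv:2606.25042, 2026a.

A. Balsubramani. An information identity reveals the geometry of deviation events. arXiv:2609.38159, 2026b.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

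T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12:768–793, 1984.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.

Y. Tenzer and G. Elidan. HELM: Highly efficient learning of mixed copula networks. In *Uncertainty in Artificial Intelligence (UAI)*, 2014.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Laboratories, 2003.
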